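# PAIRS OF MATROID BASES WITH LONG EXCHANGE CYCLES AND FEW DISJOINT SYMMETRIC EXCHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract** The analysis of Fujishige and Zhang's independent assignment algorithm uses a common transversal of fundamental circuits and cocircuits. For two bases that differ in $t$ elements, the transversal defines a permutation of $t$ elements. We show that this permutation can be forced to be far from the identity. For suitable spanning trees of a planar graph, every choice of it has a cycle of length at least $\lfloor\sqrt{t/2}\rfloor$. For suitable bases of a matroid representable over any given field, every choice has only $O(t/\log t)$ cycles. The latter bases admit only $O(t/\log t)$ pairwise disjoint symmetric exchanges, of whatever sizes. This last bound is optimal up to a factor $O(\log\log t)$, since any two bases of any matroid admit $\Omega(t/(\log t\log\log t))$ such exchanges.

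## 1. Introduction

S. Fujishige and X. Zhang [5] analyzed their cost scaling algorithm by comparing the current solution with that of the preceding phase. For this purpose they proved a common transversal lemma [5, Lemma 4.4], which they apply in the following form. Let $B$ and $B'$ be bases with $B-B'=\{v_1,\dots,v_t\}$. Then there are a numbering $u_1,\dots,u_t$ of $B'-B$ and a permutation $f$ such that

$$(1.1)\qquad B-v_i+u_i\ \text{ and }\ B'-u_i+v_{f(i)}\ \text{ are bases}\quad(i=1,\dots,t).$$

The matroids in which $f$ can always be the identity are the *base orderable* ones. It is natural to ask whether the lemma can be improved, for all matroids, so that $f$ has only short cycles, or at least linearly many cycles.

R. A. Brualdi [2] proved the two halves of (1.1) separately. He also showed that $f$ cannot always be the identity, as happens in $M(K_4)$. Direct sums of that example force a cycle of length at least two and allow at most $2t/3$ cycles. We know of no stronger published example.

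Positive results were given by C. Greene [8], T. H. Brylawski [3] and D. R. Woodall [16], whose multiple exchange theorem splits two bases into two symmetric exchanges. Greene and T. L. Magnanti [10] obtained any number of parts for exchanges in one direction. H. N. Gabow [6] decomposed symmetric exchanges serially, with the bases changing after each step. Recently T. Oki and T. Schwarcz [14, Corollary 3.4] derived a relaxed form of base orderability for all matroids, which supplies $\lfloor\log_2(t+1)\rfloor$ disjoint symmetric exchanges.

We show that neither improvement of the lemma is possible.

- For two spanning trees of a planar graph, $f$ can be forced to have a cycle of length at least $\lfloor\sqrt{t/2}\rfloor$ (Theorem 4.3).
- Over every field there are two bases with only $O(t/\log t)$ disjoint symmetric exchanges, so that the average cycle length of every $f$ is $\Omega(\log t)$ (Theorem 6.1).
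- Any two bases have $\Omega(t/(\log t\log\log t))$ disjoint symmetric exchanges (Theorem 6.3).

The last two theorems also treat exchanges of bounded size. Our examples limit the exchange lemma of [5]; we prove no lower bound on the running time of independent assignment algorithms.

Sections 2 and 3 express the question in terms of a digraph. The planar example is in Section 4. Section 5 develops a lifting operation on matrices, and Section 6 bounds the number of disjoint exchanges from both sides.

## 2. Preliminaries on Base Exchanges

We write $C(B|e)$ for the fundamental circuit of $e\notin B$ and $K(B|e)$ for the fundamental cocircuit of $e\in B$. For $v\in B$ and $u\notin B$, the set $B-v+u$ is a base if and only if $v\in C(B|u)$, and also if and only if $u\in K(B|v)$. A circuit and a cocircuit never have exactly one common element. The symbol $\log$ denotes the binary logarithm. Graphs may have parallel edges.

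Contracting $B\cap B'$ and deleting the elements outside $B\cup B'$ does not affect our questions. Hence, from now on, $B$ and $B'$ are disjoint bases of size $t$ whose union is the ground set.

A *symmetric exchange* is a pair of nonempty sets $X\subseteq B$ and $Y\subseteq B'$ such that $(B-X)\cup Y$ and $(B'-Y)\cup X$ are bases. Its *size* is $|X|$. Symmetric exchanges are *disjoint* if their sets $X\cup Y$ are disjoint.

We use two standard facts. In both, $B$ is any base, $X\subseteq B$, and $Y$ is disjoint from $B$.

**Lemma 2.1** (Brualdi [2]): *If $(B-X)\cup Y$ is a base, then there is a bijection $\sigma:X\to Y$ such that $B-v+\sigma(v)$ is a base for every $v\in X$.* □

**Lemma 2.2** (Iri and Tomizawa [12]; see [5, Lemma 4.2]): *If there is exactly one bijection $\sigma:X\to Y$ such that $B-v+\sigma(v)$ is a base for every $v\in X$, then $(B-X)\cup Y$ is a base.* □

## 3. The Exchange Digraph

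The *exchange digraph* $D$ has vertex set $B\cup B'$. For $v\in B$ and $u\in B'$ it has the arcs

$$(3.1)\qquad v\to u\ \text{ if }B-v+u\text{ is a base},\qquad u\to v\ \text{ if }B'-u+v\text{ is a base}.$$

Cycles and walks in digraphs are directed, and closed walks have positive length. The *size* of a cycle of $D$ is its number of vertices in $B$. A *cycle cover* is a family of vertex-disjoint cycles containing all vertices.

The solutions of (1.1) correspond to the cycle covers of $D$ through the arcs $v_i\to u_i\to v_{f(i)}$. A cycle of $f$ of length $\ell$ corresponds to a cycle of $D$ of size $\ell$.

**Lemma 3.1:** *If $(X,Y)$ is a symmetric exchange, then the subgraph induced by $X\cup Y$ has a cycle cover. Conversely, the vertex set of every cycle of $D$ contains a symmetric exchange.*

**Proof:** For the first assertion, apply Lemma 2.1 to $B$ and to $B'$. For the second, take a shortest cycle within the given vertex set. It has no chord, so Lemma 2.2 applies to it for both bases. □

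Thus the maximum number of disjoint symmetric exchanges equals the maximum number of vertex-disjoint cycles. The same is true when sizes are restricted to at most $\ell$.

The first half of the next lemma is a form of an exchange property of Greene [9] and J. P. S. Kung [13].

**Lemma 3.2:** *Every circuit, and every cocircuit, contains a cycle of $D$.*

**Proof:** Let $Q$ be a circuit and $v\in Q\cap B$. The cocircuit $K(B|v)$ meets $Q$ in another element, which is an out-neighbor of $v$. The same argument applies to $Q\cap B'$, so every vertex of $Q$ has an out-neighbor in $Q$. For a cocircuit, the fundamental circuits supply in-neighbors in the same way. □

The cycles have a direct meaning in [5]. Put our matroid on the left side of a bipartite graph and the free matroid on a copy of $B'$ on the right. Join each $u\in B'$ to its copy $\bar u$. Compare the empty partial assignment having base $B$ with the unique full assignment.

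The graphs $H$ and $H_1$ of [5, (8.6), (8.7)] then consist of the paths $v_i\to u_i\to\bar u_i$ and $\bar u_i\to u_i\to v_{f(i)}$, respectively. The summation that proves [5, Lemma 8.4] can be carried out separately on each component of $H\cup H_1$. For ordinary assignments each component contains at most one source vertex. Here the source vertices of a component form a whole cycle of $f$.

## 4. A Planar Example with a Long Cycle

Let $m\ge2$ and $q=2m$, and read the index $i$ modulo $m$. Take a vertex $o$ and vertices $p_{i,j}$ for $0\le i<m$ and $1\le j\le q$. Put $p_{i,0}=o$ and $h_i=p_{i,q}$. Define the edges

$$(4.1)\qquad u_{i,j}=p_{i,j-1}p_{i,j},$$

$$(4.2)\qquad v_{i,j}=p_{i,j}h_{i+1}\ \text{ for }(i,j)\ne(0,q),\qquad v_{0,q}=o\,h_0 .$$

We call $i$ the *leg* and $j$ the *height* of $u_{i,j}$ and $v_{i,j}$.

The edges $u_{i,j}$ form a spanning tree $B'$, consisting of $m$ paths from $o$. The edges $v_{i,j}$ form a spanning tree $B$, consisting of the path $h_1,h_2,\dots,h_{m-1},h_0$ with all other vertices attached as leaves. Each tree has $2m^2$ edges.

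The graph is planar. Draw the paths of $B'$ as radii of a disk, and draw the edges (4.2) from $h_{i+1}$ to the $i$th path in the sector between paths $i$ and $i+1$. The edge $o\,h_0$ goes in the sector between paths $m-1$ and $0$.

An arc $v_{i,j}\to u_{i,j}$ of $D$ is called *level*, and an arc $v_{i,j}\to u_{i,j+1}$ is called *rising*. Any other arc leaving $B$ is a *jump*.

**Lemma 4.1:** *The digraph $D$ has the following properties.*

(i) *For $j<q$, the only arcs leaving $v_{i,j}$ are its level arc and its rising arc.*

(ii) *Every arc leaving $v_{0,q}$ is a jump to some $u_{i,1}$.*

(iii) *Every jump ends at $u_{0,q}$ or at some $u_{i,1}$.*

(iv) *An arc leaving $B'$ either stays in its leg without decreasing the height, or goes from some leg $i+1$ to leg $i$.*

**Proof:** There is an arc $e\to e'$ exactly when $e$ lies on the path joining the ends of $e'$ in the tree that contains $e$.

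For $j<q$ the vertex $p_{i,j}$ is a leaf of $B$, and its edges in $B'$ are $u_{i,j}$ and $u_{i,j+1}$. This gives (i). The same argument for the leaf $o$ gives (ii).

If $j\ge2$ and $(i,j)\ne(0,q)$, the path in $B$ between the ends of $u_{i,j}$ consists of $v_{i,j-1}$ and $v_{i,j}$. This gives (iii).

The path in $B'$ between the ends of $v_{i,j}$ consists of $u_{i,1},\dots,u_{i,j}$ and, unless $(i,j)=(0,q)$, of $u_{i+1,1},\dots,u_{i+1,q}$. This gives (iv). □

**Lemma 4.2:** *A cycle of size less than $m$ that contains a rising arc also contains a jump.*

**Proof:** Consider a cycle with a rising arc and no jump. It cannot stay in one leg, because its height would then never decrease and would increase at least once. Each change of leg lowers the leg index by one modulo $m$. Hence the cycle has at least $m$ arcs leaving $B'$. □

**Theorem 4.3:** *For every $t\ge1$ there is a planar graph with two disjoint spanning trees of $t$ edges each such that every permutation $f$ satisfying (1.1) has a cycle of length at least $\lfloor\sqrt{t/2}\rfloor$. Moreover, every partition of these trees into symmetric exchanges has a part of at least this size.*

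**Proof:** Put $m=\lfloor\sqrt{t/2}\rfloor$. The case $m\le1$ is trivial. Otherwise take the graph above and attach $t-2m^2$ new vertices to $o$, each by two parallel edges, one for each tree. These pairs form separate components of $D$ and can be ignored.

Fix a cycle cover. Let $\kappa$ be the number of legs $i$ for which the cover enters $u_{i,1}$ by a jump. We have $\kappa\ge1$ by Lemma 4.1(ii). By Lemma 4.1(iii) the cover has at most $\kappa+1\le2\kappa$ jumps.

In each of these $\kappa$ legs, $v_{i,1}$ cannot use its level arc, so it uses its rising arc. This occupies $u_{i,2}$, so $v_{i,2}$ also uses its rising arc, and so on up to $v_{i,q-1}$. The cover therefore has at least $\kappa(2m-1)$ rising arcs.

Suppose that all its cycles have size less than $m$. By Lemma 4.2 the rising arcs lie on at most $2\kappa$ cycles, each containing at most $m-1$ of them. Hence

$$(4.3)\qquad \kappa(2m-1)\le2\kappa(m-1),$$

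a contradiction. The assertion on partitions follows from Lemma 3.1. □

In this example $(v_{i,j},u_{i,j})$ is a symmetric exchange for every $(i,j)\neq(0,q)$. So $t-1$ disjoint single exchanges exist, and the long cycle is needed only to cover the last two elements.

No graphic example has $o(t)$ disjoint exchanges. Indeed, a connected loopless graph with $t+1$ vertices and $2t$ edges has at least $(t+1)/5$ pairwise nonadjacent vertices by Turán's theorem. Their stars contain disjoint cocircuits, and Lemma 3.2 applies. We therefore turn to matrices.

## 5. A Lifting of Exchange Digraphs

Fix a field. Let $A$ be a nonsingular matrix with disjoint row and column index sets $R$ and $S$. In the matroid represented by $[\,I\mid A\,]$, with the unit columns labeled by $R$, both $R$ and $S$ are bases. Their exchange digraph $D(A)$ has, for $x\in R$ and $y\in S$, the arcs

$$(5.1)\qquad x\to y\ \text{ if }A(x,y)\ne0,\qquad y\to x\ \text{ if }A^{-1}(y,x)\ne0 .$$

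For a matrix $N$ with rows and columns indexed by $[n]=\{1,\dots,n\}$, the *support digraph* has an arc $i\to j$ whenever $N(i,j)\ne0$.

Our building block combines two known ideas. The non-backtracking matrix of a graph has the eigenvalue $1$ with large multiplicity (see H. Bass [1]). Kronecker products reduce the relative rank while preserving the girth, as in the construction of M. Gadouleau and S. Riis [7].

**Lemma 5.1:** *For every integer $g\ge4$ there are integers $n\le2^{16g}$ and $k\le n/8$ and a nonsingular matrix $W$ of order $n+k$ such that*

(i) *the leading $n\times n$ block of $W$ is $I$;*

(ii) *the support digraph of the leading $n\times n$ block $N$ of $W^{-1}$ has no closed walk of length less than $g$.*

**Proof:** By a theorem of P. Erdős and H. Sachs [4], there is a 4-regular graph of girth at least $g$ with $p\le4\sum_{i=1}^{g-2}3^i<2\cdot3^{g-1}$ vertices. Orienting each edge in both ways gives $n_0=4p\le4^g$ directed edges.

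Put $N_0(e,e')=1$ if $e'$ starts where $e$ ends and is not the reverse of $e$, and put $N_0(e,e')=0$ otherwise. A closed walk in the support digraph of $N_0$ is a closed walk without backtracking in the graph. Its length is therefore at least $g$.

Let $J$ be the permutation matrix that reverses directed edges. The row of $N_0+J$ indexed by $e$ depends only on the end of $e$, so $N_0+J$ has rank at most $p$. The matrix $I+J$ is a direct sum of $2p$ all-one matrices of order two. Hence, over any field,

$$(5.2)\qquad \operatorname{rank}(I-N_0)\le\operatorname{rank}(I+J)+\operatorname{rank}(N_0+J)\le3p=\tfrac34n_0 .$$

Put $n=n_0^8$ and define $N$ by $I-N=(I-N_0)^{\otimes8}$. The rank $k$ of $I-N$ is at most $(3/4)^8n<n/8$.

The diagonal of $N$ is zero. Along an arc of its support digraph, each of the eight coordinates either stays fixed or follows an arc of $N_0$, and at least one coordinate moves. On a closed walk, a coordinate that moves must move at least $g$ times. So $N$ has no closed walk of length less than $g$.

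Finally write $I-N=UV$, where $U$ is $n\times k$ and $V$ is $k\times n$. Direct multiplication verifies

$$(5.3)\qquad W=\begin{pmatrix}I&U\\ V&VU-I\end{pmatrix},\qquad W^{-1}=\begin{pmatrix}N&U\\ V&-I\end{pmatrix}.\qquad\square$$

Short cycles still pass through the last $k$ rows and columns of $W$. The next lemma lengthens the cycles through any prescribed set of vertices, at the price of a new exceptional set of smaller density.

**Lemma 5.2:** *Let $A$ be nonsingular of order $s$, let $Z\subseteq R\cup S$, and let $g,n,k$ be as in Lemma 5.1. There are a nonsingular matrix $A^*$ of order $ns+k|Z|$ and a set $Z^*$ of $2k|Z|$ vertices of $D(A^*)$ such that*

(i) *the vertex set of $D(A^*)-Z^*$ is $(R\cup S)\times[n]$;*

(ii) *every closed walk of $D(A^*)-Z^*$ projects to a closed walk of $D(A)$ that either avoids $Z$ or visits $Z$ at least $g$ times.*

**Proof:** Start with $A\otimes I_n$, whose rows and columns are indexed by $R\times[n]$ and $S\times[n]$. For each $z\in Z$ add $k$ new rows and $k$ new columns, carrying an identity block. This gives

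$$A_0=(A\otimes I_n)\oplus I_{k|Z|}.$$

Let $Z^*$ consist of all the new rows and columns.

Define a block diagonal matrix $P$ indexed by the rows of $A_0$. For each $z\in Z\cap R$ it has the block $W^{-1}$ on the rows $\{z\}\times[n]$ followed by the new rows of $z$. Elsewhere it is the identity.

Similarly define $Q$, indexed by the columns of $A_0$. For each $z\in Z\cap S$ it has the block $W$ on the columns $\{z\}\times[n]$ followed by the new columns of $z$. Elsewhere it is the identity. Put

$$(5.4)\qquad A^*=PA_0Q,\qquad\text{so that}\qquad (A^*)^{-1}=Q^{-1}\bigl((A^{-1}\otimes I_n)\oplus I_{k|Z|}\bigr)P^{-1}.$$

Let $x\in R$ and $y\in S$, and consider the block $A^*[x,y]$ with rows $\{x\}\times[n]$ and columns $\{y\}\times[n]$. The identity block belonging to $z$ could contribute to it only if both $z=x$ and $z=y$, which is impossible. The same holds for the block $(A^*)^{-1}[y,x]$. Since the leading blocks of $W$ and $W^{-1}$ are $I$ and $N$, we get

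$$(5.5)\qquad A^*[x,y]=\begin{cases}A(x,y)N&(x\in Z)\\ A(x,y)I&(x\notin Z),\end{cases}$$

$$(5.6)\qquad (A^*)^{-1}[y,x]=\begin{cases}A^{-1}(y,x)N&(y\in Z)\\ A^{-1}(y,x)I&(y\notin Z).\end{cases}$$

Consequently every arc $(e,i)\to(e',j)$ projects to an arc $e\to e'$ of $D(A)$. It satisfies $j=i$ if $e\notin Z$, and $N(i,j)\neq0$ if $e\in Z$.

Along a closed walk, the second coordinate therefore takes one step in the support digraph of $N$ for each visit of the projection to $Z$, and stays fixed otherwise. By Lemma 5.1(ii), the number of these steps is zero or at least $g$. □

**Lemma 5.3:** *Let $d\ge0$ and $g_0,\dots,g_{d-1}\ge4$ be integers. There are a nonsingular matrix $A$ of order $s\le2^{17(g_0+\dots+g_{d-1})}$ and vertex sets $Z_0,\dots,Z_d$ of $D(A)$ such that*

(i) *$|Z_j|\le4^{-j}s$ for $0\le j\le d$;*

(ii) *every closed walk either meets $Z_d$ or visits $Z_j$ at least $g_j$ times for some $j<d$.*

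**Proof:** For $d=0$ take $A=(1)$ and let $Z_0$ consist of its row.

To pass from $d$ to $d+1$, apply Lemma 5.2 with $Z=Z_d$ and $g=g_d$. Replace each $Z_j$ by $Z_j\times[n]$, and put $Z_{d+1}=Z^*$. Since $|Z|\le s$, the new order $s^*$ satisfies

$$ns\le s^*\le2ns\le2^{17g_d}s.$$

So the bounds (i) for $j\le d$ are preserved, and

$$|Z^*|=2k|Z|\le\tfrac n4\cdot4^{-d}s\le4^{-(d+1)}s^*.$$

Consider a closed walk avoiding $Z^*$. If its projection meets $Z_d$, it does so at least $g_d$ times by Lemma 5.2. Otherwise the projection visits some $Z_j$ with $j<d$ at least $g_j$ times, by induction. □

## 6. The Number of Disjoint Exchanges

The sets $Z_j$ shrink geometrically, so the later liftings can use smaller values of $g$. This keeps the logarithm of the order of the matrix proportional to $g_0$.

**Theorem 6.1:** *Let a field and an integer $t\ge2$ be given.*

(i) *Some matroid representable over this field has two disjoint bases of size $t$ with at most $544\,t/\log t+\sqrt t$ disjoint symmetric exchanges. Every permutation $f$ satisfying (1.1) for these bases has at most this many cycles.*

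(ii) *For every integer $\ell\ge1$, some matroid representable over this field has two disjoint bases of size $t$ with at most $5t^{1-1/(68\ell)}$ disjoint symmetric exchanges of size at most $\ell$.*

**Proof:** By Lemma 3.1 it suffices to count vertex-disjoint cycles. In each part we take from Lemma 5.3 a matrix $A$ of order $s\le\sqrt t$. We then form a matrix of order $t$ as the direct sum of $\lfloor t/s\rfloor$ copies of $A$ and an identity matrix. The identity contributes fewer than $\sqrt t$ cycles.

(i) The bound is trivial if $\log t<136$. Otherwise let $d$ be the largest integer with $136\cdot2^d\le\log t$, and put $g_j=2^{d+1-j}$ for $0\le j<d$. Then $g_j\ge4$ and $\sum_jg_j<2^{d+2}$, so $s\le2^{68\cdot2^d}\le\sqrt t$.

By Lemma 5.3, the number of vertex-disjoint cycles in $D(A)$ is at most

$$(6.1)\qquad |Z_d|+\sum_{j<d}\frac{|Z_j|}{g_j}\le s\Bigl(4^{-d}+2^{-d-1}\sum_{j<d}2^{-j}\Bigr)\le2^{1-d}s .$$

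The choice of $d$ gives $2^{1-d}<544/\log t$, which proves (i).

(ii) Put $d=\lfloor\log t/(136\ell)\rfloor$ and $g_j=4\ell$ for all $j$. Then $s\le2^{68\ell d}\le\sqrt t$. A cycle of size at most $\ell$ has fewer than $4\ell$ vertices, so it meets $Z_d$. The total number of disjoint cycles of this kind is therefore at most

$$4^{-d}t+\sqrt t\le4t^{1-1/(68\ell)}+\sqrt t\le 5t^{1-1/(68\ell)}.\qquad\square$$

In the example of part (i), for any $\varepsilon>0$, only $O(\varepsilon t)$ elements can lie on cycles of $f$ shorter than $\varepsilon\log t$.

We next show that these examples are nearly extremal. The tool is the region growing method of P. D. Seymour [15]. Bounds of the following kind for small radii were obtained by B. Haeupler, R. Hladík, S. Wang and Z. Zhang [11]. We include a short proof of the form we need.

**Lemma 6.2:** *Let $t\ge2$ and $h\ge1$ be integers, and put $\alpha=(4\ln t)^{-1/h}$. A digraph on $n\le t$ vertices with no closed walk of length at most $2h$ has an acyclic induced subgraph on at least $n^\alpha$ vertices.*

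**Proof:** Note that $0<\alpha<1$. We use induction on $n$, the cases $n\le1$ being clear.

Let $n\ge2$ and fix a vertex $z$. The out-ball and the in-ball of radius $h$ about $z$ have only $z$ in common. So one of them has at most $(n+1)/2\le3n/4$ vertices. Reversing all arcs if necessary, we assume that it is the out-ball.

Let $S_i$ be the out-ball of radius $i$, and put $x_i=|S_i|/n$. If $x_{i+1}>x_i^\alpha$ held for all $0\le i<h$, we would have

$$x_h>n^{-\alpha^h}\ge e^{-1/4}>3/4,$$

a contradiction. Hence $x_{i+1}\le x_i^\alpha$ for some $i<h$.

Apply induction to $S_i$ and to the complement of $S_{i+1}$. No arc goes from the first set to the second, so the union of the two resulting sets is acyclic. Its size is at least

$$n^\alpha\bigl(x_i^\alpha+(1-x_{i+1})^\alpha\bigr)\ge n^\alpha\bigl(x_{i+1}+1-x_{i+1}\bigr)=n^\alpha.\qquad\square$$

**Theorem 6.3:** *Let $B$ and $B'$ be disjoint bases of size $t\ge2$ in any matroid. For every integer $\ell\ge2$ they admit at least*

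$$(6.2)\qquad \frac1{2\ell}\;t^{\,1-3\ln(4\ln t)/\ell}$$

*disjoint symmetric exchanges of size at most $\ell$. In particular, they admit $\Omega(t/(\log t\log\log t))$ disjoint symmetric exchanges.*

**Proof:** Put $h=\lfloor\ell/2\rfloor\ge\ell/3$ and $\alpha=(4\ln t)^{-1/h}$. Then $\alpha\ge1-3\ln(4\ln t)/\ell$.

Take a maximal family of vertex-disjoint cycles of size at most $\ell$ in $D$. Suppose that it covers $k$ elements of each base, and let $X_0\subseteq B$ and $Y\subseteq B'$ be the uncovered sets.

Form a digraph on $X_0$ with an arc $v\to v'$ whenever $D$ contains $v\to u\to v'$ for some $u\in Y$. By maximality it has no closed walk of length at most $\ell$. Lemma 6.2 gives an acyclic set $X\subseteq X_0$ with $|X|\ge(t-k)^\alpha$.

The set $X\cup Y$ contains no cycle of $D$, so it is independent by Lemma 3.2. Hence $|X|+t-k\le t$, and

$$(6.3)\qquad k\ge(t-k)^\alpha .$$

If $k\le t/2$, then (6.3) gives $k\ge t^\alpha/2$. If $k>t/2$, the same inequality is immediate. The family has at least $k/\ell$ members, so Lemma 3.1 yields (6.2).

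For $\ell=\lceil3\ln t\,\ln(4\ln t)\rceil$, the value of (6.2) is at least $t/(2e\ell)$. □

Theorems 6.1 and 6.3 determine the worst-case number of disjoint symmetric exchanges up to a factor $O(\log\log t)$. Two further gaps remain for the permutation $f$ itself.

First, we have not shown that the cycles found in Theorem 6.3 extend to a cycle cover. The worst-case number of cycles of $f$ may therefore be smaller than the bound of that theorem.

Second, for $t\geq2$ the multiple exchange theorem [3], [8], [16] gives a symmetric exchange of size $\lfloor t/2\rfloor$, whose complement is also a symmetric exchange. By Lemma 3.1, some $f$ has no cycle longer than $\lceil t/2\rceil$. We do not know whether the order $\sqrt t$ in Theorem 4.3 is the largest that can be forced.
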